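\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\OPT}{\mathit{Opt}}

\title{Simpler approximation algorithms for\\ two variants of the MAXSPACE advertisement problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
MAXSPACE asks for a selection of ads that fills $K$ slots of equal capacity as much as possible, where each selected ad must be shown in a prescribed number of distinct slots. Da Silva, Pedrosa and Schouery gave a $1/9$-approximation for MAXSPACE-R, the variant with release dates. For constant $K$, they also gave a polynomial-time approximation scheme for MAXSPACE-RDV, the variant with release dates, deadlines and values. We give short, self-contained proofs of both theorems and improve the first. For MAXSPACE-R, the better of two runs of one greedy procedure is a $1/6$-approximation, computed in time polynomial in $K$ and the number of ads. For MAXSPACE-RDV with constant $K$, it suffices to sort the ads and try all schedules made of a constant number of blocks of consecutive ads. Neither proof uses linear or dynamic programming.

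\medskip\noindent
\textbf{keywords:} Advertisement Scheduling, MAXSPACE, Greedy Algorithm, Approximation Scheme.

\section{Introduction}

A website that sells banner space can show only a few advertisements (ads) at a time. Each advertiser asks for some amount of space during some number of time intervals, often within the dates of a campaign. The website must decide which requests to accept and when to display them.

In the model of Adler et al.~\cite{adler}, there are $K$ \emph{slots} $B_1,\dots,B_K$ of capacity $L$ and a set $\cala=\{A_1,\dots,A_n\}$ of ads, where $A_i$ has \emph{size} $s_i$ and \emph{frequency} $w_i$. Da Silva et al.~\cite{source} also give $A_i$ a \emph{release date} $r_i\ge1$, a \emph{deadline} $d_i\le K$ and a \emph{value} $v_i\ge0$ per copy. As they do, we take $L=1$, $0<s_i\le1$ and $1\le w_i\le d_i-r_i+1$.

A \emph{schedule} gives each ad a \emph{type} $t\subseteq\{1,\dots,K\}$, meaning that the ad belongs to $B_j$ exactly when $j\in t$. The ads with nonempty type are \emph{scheduled}. The \emph{fullness} of a slot is the total size of its ads. A schedule is \emph{feasible} if every slot has fullness at most $1$ and the type of every scheduled ad $A_i$ consists of $w_i$ elements of $\{r_i,\dots,d_i\}$. The \emph{profit} of $A_i$ is $p_i=v_iw_i$, and we write $s(X)$ and $p(X)$ for the total size and total profit of a set $X$ of ads.

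MAXSPACE-RDV is the problem of finding a feasible schedule $S$ that maximizes the total profit $f(S)$ of its scheduled ads. MAXSPACE-R is the case in which $d_i=K$ and $v_i=s_i$ for all $i$, so that $f(S)$ is the total occupied space. If moreover $r_i=1$ for all $i$, we obtain MAXSPACE. We denote an optimal schedule by $\OPT$. An \emph{$\alpha$-approximation} finds in polynomial time a feasible schedule $S$ with $f(S)\ge\alpha f(\OPT)$. A \emph{polynomial-time approximation scheme} (PTAS) provides a $(1-\varepsilon)$-approximation for each fixed $\varepsilon>0$.

\subsection{Previous Works}

For MAXSPACE, Dawande et al.~\cite{dawande} obtained the ratio $\frac14+\frac1{4K}$. Freund and Naor~\cite{freund} obtained $\frac13-\varepsilon$ and G\'alvez et al.~\cite{galvez} obtained $\frac12-\varepsilon$, both with arbitrary profits but without release dates. Sarpatwar et al.~\cite{sarpatwar} study a preemptive resource allocation problem that includes release dates and deadlines. When profit equals occupied space, they obtain a constant ratio by extending an algorithm of Chen et al.~\cite{chen}.

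The $1/9$-approximation for MAXSPACE-R~\cite[Theorem~1]{source} combines three algorithms: a dynamic program for large ads, a greedy algorithm for medium ads, and a greedy algorithm with relocation steps for small ads. Its analysis compares the positions of the copies in the computed schedule with their positions in an optimal one.

For constant $K$, a PTAS was given in~\cite{conference} for the case $v_i=s_i$, and in~\cite[Theorem~2]{source} for MAXSPACE-RDV. The latter guesses the most profitable ads, solves a linear program for the others, groups them by their support in the fractional solution, and rounds each group. The shortest earlier route that we know is to regard the types of an ad as the choices of an item in a $K$-dimensional multiple-choice knapsack problem. Patt-Shamir and Rawitz~\cite{patt}, extending Frieze and Clarke~\cite{frieze}, give a PTAS for that problem. After the guessing step, their proof needs a polynomial-time algorithm for finding a basic optimal solution of a linear program, and a bound on the number of fractional items in such a solution. For vector knapsack, Bringmann et al.~\cite{bringmann} recently replaced the linear programming solver by rounding and dynamic programming, while still using basic solutions in the analysis.

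\subsection{Our results}

We reprove both theorems of~\cite{source} under their original assumptions. The proofs rely on no outside result.

For MAXSPACE-R, we improve the ratio from $1/9$ to $1/6$. As in~\cite{source}, $K$ is assumed to be polynomially bounded. We separate the ads at size $1/2$ and insert the ads of each class in order of frequency, wherever they fit. The analysis rests on one observation: if an ad is discarded, then the number of slots from its release date onward is less than four times the profit already collected. Separating ads at size $1/2$ is standard~\cite{freund,source}. Taking long jobs first is also a familiar rule when profit equals occupied space; see~\cite{chen,sarpatwar} for the closest setting. Our contribution is the analysis.

For MAXSPACE-RDV with constant $K$, we give a PTAS that only sorts and enumerates. An ad has the same size in all its slots, so the one-dimensional knapsack exchange argument of Dantzig~\cite{dantzig} applies to ads with the same dates and frequency. It shows that some nearly optimal schedule consists of a constant number of blocks of a sorted list. Treating a few profitable items separately goes back to Sahni~\cite{sahni}. Types, and the idea of refilling their space in order of efficiency, come from~\cite{source}, whose procedure \textsc{Reassign} does this to a fractional solution. We refill an optimal schedule instead, and only in the analysis. Unlike the schemes above, ours therefore has no residual problem to solve after guessing and nothing to round.

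Section~\ref{sec:r} treats MAXSPACE-R and Section~\ref{sec:rdv} treats MAXSPACE-RDV; they are independent of each other. Section~\ref{sec:final} discusses the limits of the two algorithms.

\section{A 1/6-approximation for MAXSPACE-R}\label{sec:r}

In this section $p_i=s_iw_i$, and $K$ is bounded by a polynomial in the input size. Let $G=\{A_i\in\cala\mid s_i>1/2\}$ be the set of large ads and $P=\cala\setminus G$ the set of small ads. Algorithm~\ref{alg:r} schedules each set on its own and keeps the better result.

\begin{algorithm}[H]
\caption{Greedy algorithm for MAXSPACE-R.}\label{alg:r}
\begin{algorithmic}[1]
\Procedure{Greedy}{$C$}
  \State start with empty slots $B_1,\dots,B_K$
  \For{\textbf{each} $A_i\in C$ in non-increasing order of $w_i$}
    \If{at least $w_i$ slots $B_j$ with $j\ge r_i$ satisfy $s(B_j)+s_i\le1$}
      \State add $A_i$ to any $w_i$ of these slots
    \Else
      \State discard $A_i$
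    \EndIf
  \EndFor
  \State \Return $(B_1,\dots,B_K)$
\EndProcedure
\Procedure{AlgR}{$\cala$}
  \State $S_G\gets\textsc{Greedy}(G)$ and $S_P\gets\textsc{Greedy}(P)$
  \State \Return the more profitable of $S_G$ and $S_P$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:discard} bounds the number of slots that a discarded ad could use, and Theorem~\ref{thm:r} derives the ratio from it.

\begin{lemma}\label{lem:discard}
Let $C\in\{G,P\}$. If $\textsc{Greedy}(C)$ discards $A_i$ and returns $S$, then $K-r_i+1<4f(S)$.
\end{lemma}

\begin{proof}
At the moment $A_i$ is discarded, call a slot $B_j$ with $j\ge r_i$ \emph{blocked} if $s(B_j)+s_i>1$, and let $b$ be the number of blocked slots. Fewer than $w_i$ of the slots $B_{r_i},\dots,B_K$ are not blocked, so
\[
K-r_i+1<b+w_i.
\]
As $w_i\le K-r_i+1$, this also gives $b\ge1$.

Every blocked slot has fullness greater than $1/2$. If $C=P$, this is because $s_i\le1/2$. If $C=G$, it is because a blocked slot is nonempty and hence contains a large ad. Ads are never removed, so $b<2f(S)$.

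Now fix one blocked slot $B_j$. Its ads were considered before $A_i$, so each has frequency at least $w_i$. Hence $f(S)\ge p(B_j)\ge w_i\,s(B_j)>w_i/2$. Thus $w_i<2f(S)$, and $b+w_i<4f(S)$.
\end{proof}

\begin{theorem}\label{thm:r}
For polynomially bounded $K$, Algorithm~\ref{alg:r} is a $1/6$-approximation for MAXSPACE-R.
\end{theorem}

\begin{proof}
The algorithm performs $O(n\log n+nK)$ operations, and every insertion preserves feasibility. Let $F=\max\{f(S_G),f(S_P)\}$ be the profit it obtains, and let $H$ be the set of ads discarded in the two runs.

The ads outside $H$ have total profit $f(S_G)+f(S_P)\le2F$, so they contribute at most $2F$ to $f(\OPT)$. If $H$ is empty, we are done. Otherwise, let $r$ be the smallest release date in $H$. In $\OPT$, all copies of ads of $H$ lie in the slots $B_r,\dots,B_K$. They therefore occupy space at most $K-r+1$, which is less than $4F$ by Lemma~\ref{lem:discard}. Hence $f(\OPT)\le6F$.
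\end{proof}

\section{A PTAS for MAXSPACE-RDV with constantly many slots}\label{sec:rdv}

In this section $K$ and $\varepsilon>0$ are constants. Set
\[
c=K^2\,2^K\qquad\text{and}\qquad q=c+\lfloor c/\varepsilon\rfloor .
\]
The \emph{efficiency} of $A_i$ is $p_i/s_i$. A \emph{block} of a list of ads is a set, possibly empty, of ads that are consecutive in the list.

Number the ads so that $p_1\ge\dots\ge p_n$. For each $h\in\{0,\dots,n\}$, we define a list $\sigma_h$ of all the ads. Partition $A_{h+1},\dots,A_n$ into \emph{groups} according to the triple $(r_i,d_i,w_i)$. The list $\sigma_h$ begins with $A_1,\dots,A_h$ and continues with the groups, one after another, each sorted in non-increasing order of efficiency. Algorithm~\ref{alg:rdv} tries every way of choosing $q$ disjoint blocks from one of these lists and giving a type to each block.

\begin{algorithm}[H]
\caption{Block enumeration for MAXSPACE-RDV.}\label{alg:rdv}
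\begin{algorithmic}[1]
\Procedure{Blocks}{$\cala,\varepsilon$}
  \State $S\gets$ the empty schedule
  \For{$h\gets0,\dots,n$}
    \For{\textbf{each} choice of disjoint blocks $I_1,\dots,I_q$ of $\sigma_h$ and types $t_1,\dots,t_q$}
      \State let $S'$ give type $t_k$ to the ads of $I_k$, for each $k$, and type $\emptyset$ to all other ads
      \If{$S'$ is feasible and $f(S')>f(S)$}
        \State $S\gets S'$
      \EndIf
    \EndFor
  \EndFor
  \State \Return $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:blocks} shows that arbitrary disjoint sets can be traded for blocks at the cost of one ad per set. Theorem~\ref{thm:rdv} applies it within each group.

\begin{lemma}\label{lem:blocks}
Let $\theta\ge0$, and let $C$ be a list of ads in non-increasing order of efficiency, each of profit at most $\theta$. For any disjoint sets $X_1,\dots,X_m\subseteq C$, there are disjoint blocks $I_1,\dots,I_m$ of $C$ such that $s(I_k)\le s(X_k)$ for every $k$ and
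\[
\sum_{k=1}^m p(I_k)\ \ge\ \sum_{k=1}^m p(X_k)-m\theta .
\]
\end{lemma}

\begin{proof}
Read $C$ from its beginning. For $k=1,\dots,m$, take as $I_k$ the longest prefix of the unread ads that has size at most $s(X_k)$, and then skip the next ad, if there is one. Let $Q$ be the set of ads taken or skipped, and let $X=X_1\cup\dots\cup X_m$. At most $m$ ads are skipped, so it suffices to prove that $p(Q)\ge p(X)$.

This is clear if $Q=C$. Otherwise, each step $k$ skipped an ad, and $I_k$ together with that ad has size greater than $s(X_k)$. Hence $s(Q)\ge s(X)$. Let $\rho\ge0$ be the efficiency of the first ad outside $Q$. Since $Q$ is a prefix of $C$, its ads have efficiency at least $\rho$ and all other ads of $C$ have efficiency at most $\rho$. Thus
\[
p(Q\setminus X)\ \ge\ \rho\,s(Q\setminus X)\ \ge\ \rho\,s(X\setminus Q)\ \ge\ p(X\setminus Q).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rdv}
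For constant $K$, Algorithm~\ref{alg:rdv} is a PTAS for MAXSPACE-RDV.
\end{theorem}

\begin{proof}
The output is feasible by construction. There are $n+1$ lists, at most $(n+1)^2$ blocks in each, and $2^K$ types. So the algorithm tests at most $(n+1)^{2q+1}2^{Kq}$ schedules and runs in polynomial time.

We may assume that $f(\OPT)>0$. Let $\theta=\varepsilon f(\OPT)/c$, and choose $h$ so that $A_1,\dots,A_h$ are exactly the ads of profit greater than $\theta$. At most $\lfloor c/\varepsilon\rfloor$ of these ads are scheduled in $\OPT$. Make each scheduled one a one-element block of $\sigma_h$, with the type it has in $\OPT$.

Divide the other ads scheduled in $\OPT$ into \emph{parts}, two ads being in the same part if they have the same group and the same type. Since the type determines the frequency, a part is specified by a release date, a deadline and a type. Hence there are at most $c$ parts. Apply Lemma~\ref{lem:blocks} to each group and the parts it contains, and give each resulting block the type of the corresponding part.

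We now have at most $q$ disjoint blocks of $\sigma_h$. Padded with empty blocks, they define one of the schedules $S'$ that the algorithm tests. The ads of a group share their dates and frequency, so $S'$ respects these constraints. Each part was replaced by a block of the same type and no greater size, so no slot is fuller in $S'$ than in $\OPT$. Thus $S'$ is feasible. By Lemma~\ref{lem:blocks}, the returned schedule $S$ satisfies
\[
f(S)\ \ge\ f(S')\ \ge\ f(\OPT)-c\,\theta\ =\ (1-\varepsilon)f(\OPT).\qedhere
\]
\end{proof}

\section{Final remarks}\label{sec:final}

The ratio $1/6$ is tight for Algorithm~\ref{alg:r} when its choice of slots is arbitrary. Let $K=4k+2$ with $k\ge1$, and let $0<\delta<1/2$. Take two ads of sizes $1/2+\delta$ and $1/2$, both with frequency $k+1$ and release date $1$. Take two more of size $1$, frequency $k$ and release date $2k+3$. All four fit one after another, so $f(\OPT)>3k$. If the algorithm puts the first ad in the last $k+1$ slots, it discards both ads of size $1$ and obtains profit $(k+1)(1/2+\delta)$. The ratio tends to $1/6$ as $k\to\infty$ and $\delta\to0$. A specific rule for choosing the slots might do better.

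Algorithm~\ref{alg:rdv} is designed for a short proof and is not the fastest scheme. The exponent of $n$ in its running time is $O(K^22^K/\varepsilon)$. The exponent in~\cite{source} is doubly exponential in $K$, but the linear programming method of~\cite{patt} achieves $O(K/\varepsilon)$. None of these schemes runs in polynomial time when $K$ is part of the input.

\end{document}
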